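# Nonnegative Bootstrap Weights for Complex Survey Data: Existence, Construction and Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap tests for survey data call for weights that are nonnegative, reproduce a design-based variance estimator and obey a central limit theorem. Such weights have been constructed one design at a time. In this paper, we ask for which designs they exist. Under the Sen–Yates–Grundy condition, exact nonnegative weights exist if and only if $\pi_{ij}\ge\pi_i\pi_j/2$ for every sampled pair. They then come from an integer-valued resampling scheme, for which we prove a central limit theorem. The criterion extends to any number of sampling stages. For arbitrary variance estimators the existence problem is NP-hard, but we construct exact, nonnegative and asymptotically normal weights when the matrix of the estimator has norm at most $2/3$, or has bounded diagonal and small off-diagonal rows. As a consequence, bootstrap likelihood-ratio and quasi-score tests are valid for broad classes of without-replacement designs.

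*Keywords:* Bootstrap central limit theorem; Completely positive matrix; Likelihood-ratio test; Sen–Yates–Grundy estimator.

## 1. INTRODUCTION

Replicate weights are often the only design information that the analyst of a survey receives. Kim, Rao and Wang (2019) showed that bootstrap weights suffice to calibrate weighted likelihood-ratio and quasi-score tests. Their Conditions C7–C8 require design-determined weights that are nonnegative, reproduce the variance estimator exactly, and satisfy a central limit theorem. Nonnegativity keeps the bootstrap log-likelihood concave. Their theory is worked out for Poisson sampling and two with-replacement designs. This leaves a prior question: for which designs can the requirements be met at all?

Existing general methods give up one of the requirements. Rao and Wu (1988), Bertail and Combris (1997) and Beaumont and Patak (2012) reproduce general variance estimators, but their weights can be negative unless they are shrunk toward the original weights. Antal and Tillé (2011, 2014) obtain nonnegative integer factors, but for fixed-size unequal probability designs they do not match all the covariances. Beaumont and Émond (2022) combine single-stage weights into multi-stage weights.

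The strongest general existence result that we know comes from analysis. Solving a problem of Olevskii, Liehr, Taylor and Yu (2026) proved that every positive semidefinite matrix of norm at most one is the second-moment matrix of a random vector in $[-1,1]^n$; see also Ryutin (2026). Multiplying by a random sign and adding one gives nonnegative factors. That statement does not provide a normal limit, and even the usual with-replacement variance estimator has norm greater than one.

In this paper, we give a necessary and sufficient condition, with no restriction on the norm, for single-stage and multi-stage designs with nonpositively correlated selections at each stage. The construction adapts the compulsive gambler process of Aldous, Lanoue and Salez (2015). For unit initial fortunes, the covariance identity that we need is their Lemma 2.6 after a change of parameters. We connect it with survey variance estimation, extend it, and prove the central limit theorem needed for testing. For correlations of both signs we use a different construction, based on a diffusion.

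In Section 2, the problem is formulated. Single-stage and multi-stage sampling are treated in Sections 3 and 4, and general variance estimators in Section 5. The results are applied to testing in Section 6, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2. BASIC SETUP

A sample $A=\{1,\dots,n\}$ is drawn from a population $U$ of size $N$, with inclusion probabilities $\pi_i$ and $\pi_{ij}>0$ and weights $w_i=1/\pi_i$. For weighted values $a_i=w_iy_i$, the variance of $\sum_{i\in A}a_i$ is estimated by
$$\sigma^2(a)=a^T\Delta a,$$
where the positive semidefinite matrix $\Delta$ depends only on the design and the sample. The Horvitz–Thompson estimator has $\Delta_{ij}=1-\pi_i\pi_j/\pi_{ij}$, with $\pi_{ii}=\pi_i$. For fixed-size designs, the Sen–Yates–Grundy (SYG) estimator is
$$\sigma^2(a)=\sum_{i<j}\Big(\frac{\pi_i\pi_j}{\pi_{ij}}-1\Big)(a_i-a_j)^2. \tag{1}$$
It has the same off-diagonal entries and zero row sums. The SYG condition is $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$.

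Bootstrap weights are $w_i^*=r_iw_i$. We write $P_*$, $E_*$ and $V_*$ for probability, expectation and variance given the data. Since one set of weights must serve every study variable, we require
$$r\ge0,\qquad E_*(r)=\mathbf 1,\qquad V_*(r)=\Delta. \tag{2}$$
Call $\Delta$ *realizable* if such an $r$ exists. Since $1+\Delta_{ij}=E_*(r_ir_j)$, a necessary condition is
$$\Delta_{ij}\ge-1\quad\text{for all }i,j. \tag{3}$$
If $\Delta$ is not realizable, one can realize $\Delta/\tau$ for some $\tau>1$ and multiply bootstrap variances by $\tau$. Below, $\|\cdot\|$ denotes the Euclidean or operator norm.

## 3. PAIRWISE BOOTSTRAP

Suppose that $c_{ij}=-\Delta_{ij}\in[0,1]$ for $i\ne j$. Choose a vector $u>0$ with $\Delta u\ge0$, and put $b_i=(\Delta u)_i/u_i$. Such a vector exists: by the Perron–Frobenius theorem, each irreducible block of $\Delta$ has a positive eigenvector for its smallest eigenvalue. When $\Delta\mathbf 1=0$, as in (1), take $u=\mathbf 1$, so that $b=0$. The *pairwise bootstrap* is as follows.

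**Step 1.** Independently for each $i$, set $x_i=u_i(1+b_i)$ with probability $1/(1+b_i)$, and $x_i=0$ otherwise.

**Step 2.** Visit every pair $\{i,j\}$ once, in any fixed order. With probability $c_{ij}$, independently of the past, hold a contest. Unit $i$ wins with probability $x_i/(x_i+x_j)$, and otherwise $j$ wins. The winner's value becomes $x_i+x_j$ and the loser's becomes zero. Nothing happens if $x_i=x_j=0$.

**Step 3.** Return $r_i=x_i/u_i$.

**Theorem 1.** *A positive semidefinite matrix $\Delta$ with nonpositive off-diagonal entries is realizable if and only if (3) holds, and the pairwise bootstrap then realizes it. In particular, under the SYG condition, (1) is realizable if and only if*
$$\pi_{ij}\ge\tfrac12\pi_i\pi_j\quad\text{for all distinct }i,j\in A,$$
*and the $r_i$ are then nonnegative integers with sum $n$.*

Thus, whenever (1) can be reproduced by nonnegative weights, it can be reproduced by an actual resample of size $n$. Otherwise the smallest possible $\tau$ is $\max_{i\ne j}(\pi_i\pi_j/\pi_{ij}-1)$.

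For the central limit theorem, define
$$g_i=1+\Delta_{ii},\qquad \delta_{ij}=\frac{a_i}{u_i}-\frac{a_j}{u_j},\qquad q_{ij}=c_{ij}u_iu_j\delta_{ij}^2,$$
$$L(a)=\sum_i g_i^2\Big\{b_ia_i^4+\sum_{j\ne i}q_{ij}(u_i\delta_{ij})^2\Big\}.$$
For (1), this reduces to $L(a)=\sum_ig_i^2\sum_{j\ne i}c_{ij}(a_i-a_j)^4$.

**Theorem 2.** *There is an absolute constant $C$ such that, whenever $\sigma(a)>0$, the pairwise bootstrap satisfies*
$$\sup_x\Big|P_*\Big\{\frac{a^T(r-\mathbf 1)}{\sigma(a)}\le x\Big\}-\Phi(x)\Big|\le C\Big\{\frac{L(a)}{\sigma^4(a)}\Big\}^{1/8}.$$

Theorems 1 and 2 are proved in Sections S2 and S3. We give three examples.

**Example 1** (Stratified simple random sampling). Within a stratum with sampling fraction $f_h$, we have $c_{ij}=(1-f_h)/(n_h-1)$, and $c_{ij}=0$ across strata. The criterion holds whenever all $n_h\ge2$. With $n_h=2$ and $f_h$ set to zero, the method is the half-sample bootstrap.

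**Example 2** (Rejective sampling). Let $d=\sum_U\pi_i(1-\pi_i)$. Hájek (1964) proved that
$$\pi_i\pi_j-\pi_{ij}=d^{-1}\pi_i(1-\pi_i)\pi_j(1-\pi_j)\{1+o(1)\}$$
uniformly as $d\to\infty$. The criterion therefore holds for every sample once $d$ is large.

**Example 3** (Two units per stratum). For the design of Durbin (1967), put $o_k=\pi_k/(1-\pi_k)$. The coefficient in (1) is $\sum_{k\ne i,j}o_k/(2+o_i+o_j)$, where the sum runs over the stratum. For inclusion probabilities $(0.2,0.4,0.6,0.8)$, it equals $66/35$ for the first two units. If they are selected, no nonnegative weights reproduce (1).

## 4. MULTI-STAGE SAMPLING

Represent the sample by a rooted tree. The children of the root are the sampled primary units, their children are the sampled secondary units, and so on. Let $a_x$ be the total of $a$ over the leaves at or below node $x$. Consider
$$a^T\Delta a=\sum_v\ \sum_{x,y\text{ children of }v}\Delta^v_{xy}a_xa_y. \tag{4}$$
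The usual unbiased multi-stage estimator has this form. There, $\Delta^v$ is the single-stage matrix for sampling within $v$, multiplied by the overall inclusion probability of $v$. The matrix $\Delta$ typically has off-diagonal entries of both signs, but the criterion is unchanged.

**Theorem 3.** *Suppose that every $\Delta^v$ is positive semidefinite with nonpositive off-diagonal entries. Then $\Delta$ in (4) is realizable if and only if (3) holds.*

The proof, in Section S4, multiplies independent pairwise bootstrap factors along the tree. When the later stages contribute $o\{\sigma^2(a)\}$ to (4), asymptotic normality at the first stage, as given by Theorem 2, carries over to the full weights.

## 5. GENERAL VARIANCE ESTIMATORS

Without structure, no comparably simple criterion should be expected.

**Lemma 1.** *Deciding whether a rational positive semidefinite matrix is realizable is NP-hard.*

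There is, however, a construction that applies to every variance estimator, with $\tau=\max(1,3\|\Delta\|/2)$.

**Theorem 4.** *If $\|\Delta\|\le2/3$, the diffusion in Section S6 produces a vector $r$ satisfying (2). For all real $\lambda$ and all $a$ with $\sigma(a)>0$,*
$$\Big|E_*\exp\Big\{\mathrm i\lambda\frac{a^T(r-\mathbf 1)}{\sigma(a)}\Big\}-e^{-\lambda^2/2}\Big|\le4\lambda^2\Big\{\frac{\|\Delta a\|_\infty}{\sigma(a)}\Big\}^{1/3}.$$

Existence alone follows from Liehr, Taylor and Yu (2026), with the better constant one. The new conclusion is that a single explicit distribution gives a dimension-free normal approximation for all study variables. The construction borrows from stochastic localization (Eldan 2013) and from walks guided by a logarithmic barrier (Kannan and Narayanan 2012).

Theorem 4 can also repair a small covariance error exactly. This removes the norm restriction under weak dependence. Let
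$$\eta=\max_i\Big(\sum_{j\ne i}\Delta_{ij}^2\Big)^{1/2}.$$

**Theorem 5.** *Consider a sequence of positive semidefinite $n\times n$ matrices with $\max_i\Delta_{ii}\le\gamma^2$ for a constant $\gamma\ge1$, and with $\eta\log n\to0$. They are realizable for all large $n$. The weights can be chosen so that $a^T(r-\mathbf 1)/\sigma(a)\to N(0,1)$ in distribution whenever $\|\Delta^{1/2}a\|_\infty/\sigma(a)\to0$.*

These three results are proved in Sections S5–S7. The familiar assumption $\max_{i\ne j}|\Delta_{ij}|=O(n^{-1})$ gives $\eta=O(n^{-1/2})$, whatever the signs of the entries.

**Example 4** (Balanced sampling). With a fixed number $k$ of balancing variables, the residual variance estimator of Deville and Tillé (2005) has $\Delta=G(I-H)G$. Here $H$ is a hat matrix, and $G$ is diagonal with $G_{ii}^2=(1-\pi_i)n/(n-k)$. Since $\sum_jH_{ij}^2=H_{ii}$, Theorem 5 applies if $\max_iH_{ii}=o(1/\log^2n)$. The weighted balancing variables lie in the kernel of $\Delta$, so almost every replicate preserves their totals.

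## 6. LIKELIHOOD-RATIO AND QUASI-SCORE TESTS

Let $l_w(\theta)=N^{-1}\sum_Aw_il(\theta;y_i)$ be a weighted log-likelihood or quasi-likelihood. Denote its gradient by $\hat S_w$, its negative Hessian by $\hat I_w$, and its maximizer by $\hat\theta$. Write $\theta=(\theta_1,\theta_2)$, and let $\hat\theta^{(0)}$ be the maximizer under $H_0:\theta_2=\theta_2^{(0)}$. The test statistics are
$$W=2n\{l_w(\hat\theta)-l_w(\hat\theta^{(0)})\},\qquad X=n\,\hat S_w(\hat\theta^{(0)})^T\hat I_w(\hat\theta^{(0)})^{-1}\hat S_w(\hat\theta^{(0)}).$$
As in Kim, Rao and Wang (2019), $W^*$ and $X^*$ are obtained by replacing $w_i$ with $r_iw_i$ and $\theta_2^{(0)}$ with $\hat\theta_2$. Let $n$ be nonrandom and $\tau\ge1$ constant. We consider three settings.

**(a)** The estimator is (1). For a constant $K$ and all distinct population units,
$$\frac{\pi_i\pi_j}{1+\tau}\le\pi_{ij}\le\pi_i\pi_j,\qquad \pi_{ijk}\le K\pi_i\pi_j\pi_k,\qquad \pi_{ijkl}\le K\pi_i\pi_j\pi_k\pi_l.$$
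The weights come from the pairwise bootstrap for $\Delta/\tau$.

**(b)** We have $\|\Delta\|\le2\tau/3$ and $\max_i\sum_j|\Delta_{ij}|=o_p(n^{1/4})$. The weights come from Theorem 4 for $\Delta/\tau$.

**(c)** We have $\tau=1$, $\max_i\Delta_{ii}\le\gamma^2$ and $\eta\log n=o_p(1)$. The weights come from Theorem 5.

**Theorem 6.** *Assume $H_0$ and the conditions in Section S1. In each of (a)–(c),*
$$\sup_x|P_*(\tau W^*\le x)-P(W\le x)|\to0$$
*in probability, and the same holds for $X^*$ and $X$. Both bootstrap tests have asymptotically exact level.*

The upper bounds in (a) hold with $K=1$ for every negatively associated design, including rejective, Sampford and pivotal sampling (Brändén and Jonasson 2012). For these designs, under the conditions in Section S1, the inequality $\pi_{ij}\ge\pi_i\pi_j/2$ is both necessary for unscaled weights reproducing (1) to exist and sufficient for valid tests based on them.

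## 7. CONCLUDING REMARKS

For nonpositively correlated selections, at one stage or several, (3) is the only obstruction to exact nonnegative bootstrap weights. For general estimators our conditions are only sufficient. The constant $2/3$ in Theorem 4 cannot be raised above $2$, as (3) shows for two units with $\Delta\mathbf 1=0$, but its best value is not determined here. We do not claim that the exponents in Theorems 2 and 4 are optimal, and we have not studied finite-sample performance.

# SUPPLEMENTARY MATERIAL

## S1. REGULARITY CONDITIONS

These conditions are used only for Theorem 6. Let $\theta_0$ be the true parameter, and let $S(\theta;y)$ and $I(\theta;y)$ be the gradient and negative Hessian of $l(\theta;y)$. Limits are taken as $n\to\infty$, under the joint distribution of the population and the sample. The design may be informative, and conditioning on $U$ includes the design variables.

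**A1.** The function $l(\cdot;y)$ is concave and twice continuously differentiable on an open convex parameter space. In a fixed neighborhood of $\theta_0$, we have $\|I(\theta;y)-I(\theta_0;y)\|\le m(y)\|\theta-\theta_0\|$.

**A2.** For a constant $\kappa>0$, all $\pi_i\ge\kappa n/N$, and
$$N^{-1}\sum_U\{\|S(\theta_0;y_i)\|^4+\|I(\theta_0;y_i)\|^2+m(y_i)\}=O_p(1).$$

**A3.** Put $s_i=\sqrt n\,S(\theta_0;y_i)/(N\pi_i)$. For nonrandom positive definite matrices $\Sigma_S$ and $\mathcal I$,
$$\sum_As_i\to N(0,\Sigma_S)\ \text{in distribution},$$
while $\sum_{i,j\in A}\Delta_{ij}s_is_j^T\to\Sigma_S$ and $\hat I_w(\theta_0)\to\mathcal I$ in probability.

Condition A3 corresponds to Conditions C3–C6 of Kim, Rao and Wang (2019) at $\theta_0$. None of A1–A3 involves the bootstrap.

## S2. PROOF OF THEOREM 1

Necessity was shown in Section 2. For sufficiency, let $r_i=x_i/u_i$ denote the current value during the algorithm.

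Each contest preserves the conditional mean of every $r_i$. A visit to a pair other than $\{i,j\}$ changes at most one of $r_i$ and $r_j$, so it also preserves the conditional mean of $r_ir_j$. Let $Y_{ij}$ be the value of $r_ir_j$ just before $\{i,j\}$ is visited. Independence in Step 1 gives $E_*Y_{ij}=1$.

Revealing Step 1 one unit at a time writes $a^T(r-\mathbf 1)$ as a sum of martingale differences. Unit $i$ contributes variance $b_ia_i^2$ in Step 1. A contest changes $a^Tr$ by $x_j\delta_{ij}$ if $i$ wins, and by $-x_i\delta_{ij}$ otherwise. The visit to $\{i,j\}$ therefore has conditional variance $c_{ij}x_ix_j\delta_{ij}^2=q_{ij}Y_{ij}$. The sum of the conditional variances is
$$Q=\sum_ib_ia_i^2+\sum_{i<j}q_{ij}Y_{ij}.$$
Since $\Delta_{ii}=b_i+\sum_{j\ne i}c_{ij}u_j/u_i$, expanding the squares gives
$$V_*(a^Tr)=E_*Q=\sum_ib_ia_i^2+\sum_{i<j}q_{ij}=a^T\Delta a. \tag{S.1}$$
This holds for all $a$, which proves (2). If $u=\mathbf 1$ and $b=0$, every $x_i$ starts at one, and contests preserve integrality and the total. ∎

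## S3. PROOF OF THEOREM 2

**Lemma S1.** *At any fixed point of Step 2, for disjoint sets $J,J'\subset A$,*
$$E_*\Big(\prod_{i\in J}r_i^2\prod_{j\in J'}r_j\Big)\le\prod_{i\in J}g_i.$$

*Proof.* Let $\tilde g_i=1+b_i+\sum_lc_{il}u_l/u_i$, where the sum is over the pairs $\{i,l\}$ already visited. Then $\tilde g_i\le g_i$. We prove the bound with $\tilde g_i$ by induction on the number of visits, simultaneously for all $J$ and $J'$. Initially it is an equality.

Consider a visit to $\{i,l\}$. If both units lie in $J\cup J'$, a contest makes the product zero, so its mean cannot increase. If neither does, the product is unchanged. If one lies in $J'$ and the other outside $J\cup J'$, the mean is unchanged.

In the remaining case, say $i\in J$ and $l\notin J\cup J'$. After a contest, $x_i^2$ has conditional mean $x_i(x_i+x_l)$. The mean of the product therefore increases by $c_{il}u_l/u_i$ times the mean of the product indexed by $J\setminus\{i\}$ and $J'\cup\{i,l\}$. By induction, this increase is at most
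$$\frac{c_{il}u_l}{u_i}\prod_{k\in J\setminus\{i\}}\tilde g_k,$$
which is exactly the increase in $\prod_{k\in J}\tilde g_k$. ∎

*Proof of Theorem 2.* Normalize $\sigma(a)=1$ and write $L=L(a)$. Suppose that $\{i,j\}$ is visited before $\{k,l\}$. The process $r_kr_l$ is a martingale until its own visit. Hence $E_*(Y_{ij}Y_{kl})$ is the mean of $r_ir_jr_kr_l$ just before the visit to $\{i,j\}$.

By Lemma S1, disjoint pairs have nonpositive covariance. Also, $E_*(Y_{ij}Y_{ik})\le g_i$ for $j\ne k$, and $E_*Y_{ij}^2\le g_ig_j$. Thus
$$V_*(Q)\le\sum_{i<j}q_{ij}^2g_ig_j+\sum_ig_i\Big(\sum_{j\ne i}q_{ij}\Big)^2.$$
Since $c_{ij}\le1$, we have $q_{ij}g_ig_j\le\delta_{ij}^2(u_i^2g_i^2+u_j^2g_j^2)/2$, so the first sum is at most $L/2$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\ne i}q_{ij}\Big)^2\le\Big(\sum_{j\ne i}\frac{c_{ij}u_j}{u_i}\Big)\sum_{j\ne i}q_{ij}(u_i\delta_{ij})^2\le g_i\sum_{j\ne i}q_{ij}(u_i\delta_{ij})^2.$$
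Hence $V_*(Q)\le3L/2$.

Let $\xi_k$ denote the martingale differences. In Step 1, unit $i$ has third absolute moment $|a_i|^3(b_i^3+b_i)/(1+b_i)\le g_ib_i|a_i|^3$. For a visit to $\{i,j\}$, the conditional third absolute moment is
$$c_{ij}|\delta_{ij}|^3x_ix_j\frac{x_i^2+x_j^2}{x_i+x_j}\le c_{ij}|\delta_{ij}|^3x_ix_j(x_i+x_j).$$
By Lemma S1, its mean is at most $q_{ij}|\delta_{ij}|(u_ig_i+u_jg_j)$. The Cauchy–Schwarz inequality and (S.1) now give
$$\sum_kE_*|\xi_k|^3\le\sum_ig_i\Big\{b_i|a_i|^3+\sum_{j\ne i}q_{ij}|u_i\delta_{ij}|\Big\}\le(2L)^{1/2}.$$

For a martingale of variance one, the inequality of Heyde and Brown (1970) bounds the Kolmogorov distance to $\Phi$ by an absolute constant times
$$\Big(\sum_kE_*|\xi_k|^3+E_*|Q-1|^{3/2}\Big)^{1/4}.$$
This expression is at most $\{(2L)^{1/2}+(3L/2)^{3/4}\}^{1/4}$, which proves the theorem for $L\le1$. The case $L>1$ is trivial. ∎

## S4. PROOF OF THEOREM 3

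Put $\mu_{\rm root}=1$, and $\mu_x=\mu_v+\Delta^v_{xx}$ for each child $x$ of $v$. By (4), $1+\Delta_{kk}=\mu_k$ for a leaf $k$. If the paths to leaves $k$ and $l$ separate at $v$, through children $x\ne y$, then
$$1+\Delta_{kl}=\mu_v+\Delta^v_{xy}.$$
Thus (3) implies that every entry of $\Delta^v/\mu_v$ is at least $-1$. By Theorem 1, there are independent vectors $s^v$ realizing these matrices.

Define $r_{\rm root}=1$ and $r_x=r_vs^v_x$. By induction, $r_x\ge0$, $E_*r_x=1$ and $E_*r_x^2=\mu_v(1+\Delta^v_{xx}/\mu_v)=\mu_x$. For $k$ and $l$ as above,
$$E_*(r_kr_l)=\mu_v(1+\Delta^v_{xy}/\mu_v)=1+\Delta_{kl}.$$
The values at the leaves therefore satisfy (2).

Finally, $E_*(a^Tr\mid s^{\rm root})$ is the first-stage bootstrap total. Its mean squared distance from $a^Tr$ is thus the sum of the later-stage terms in (4), which justifies the remark after the theorem. ∎

## S5. PROOF OF LEMMA 1

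A matrix $M$ is completely positive if $M=\sum_kv_kv_k^T$ with all $v_k\ge0$. These matrices form a closed convex cone, and deciding membership is NP-hard (Dickinson and Gijben 2014). After polynomial-time checks and deletion of zero rows, we may assume that $M$ is positive semidefinite, is entrywise nonnegative, and has $m=M\mathbf 1>0$. Put $s=\mathbf 1^Tm$, $D=\operatorname{diag}(m)$ and
$$\Delta=sD^{-1}MD^{-1}-\mathbf 1\mathbf 1^T.$$
This is positive semidefinite, because $sM\succeq mm^T$ by the Cauchy–Schwarz inequality.

If $r$ realizes $\Delta$, then $M=s^{-1}E_*(Drr^TD)$ is completely positive. Conversely, let $M=\sum_kv_kv_k^T$ with $v_k\ge0$ and $t_k=\mathbf 1^Tv_k>0$. Taking $r=sD^{-1}v_k/t_k$ with probability $t_k^2/s$ gives (2). ∎

## S6. PROOF OF THEOREM 4

*Construction.* Assume $\Delta\ne0$, and write $\Delta=\Gamma\Gamma^T$, where $\Gamma$ is $n\times d$ of rank $d$. Let $\circ$ denote the entrywise product. For $r>0$ and a symmetric $d\times d$ matrix $Q$, put
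$$D=\operatorname{diag}(r),\qquad \Omega=D^{-1}\Gamma,\qquad K=Q+\tfrac32\Omega^T\Omega.$$
On the open set where $r>0$ and $K\succ0$, define
$$R=\Gamma K^{-1}\Gamma^T,\qquad T=D^{-1}RD^{-1},\qquad F=\tfrac32I-\tfrac92\,I\circ T+9\,T\circ T.$$
Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $F_+$ be the positive semidefinite part of $F$. Consider
$$dr=\Gamma K^{-1/2}dB,\qquad dQ=(Q+\Omega^TF_+\Omega)\,dt, \tag{S.2}$$
started at $r(0)=\mathbf 1$ and $Q(0)=I-\frac32\Gamma^T\Gamma\succeq0$. Then $K(0)=I$ and $R(0)=\Delta$. The coefficients are locally Lipschitz, so a solution exists until it leaves every compact subset of the open set.

*Global existence.* The matrix $e^{-t}Q$ is nondecreasing, so $Q\succeq0$. Hence
$$0\preceq T\preceq\tfrac23\,\Omega(\Omega^T\Omega)^{-1}\Omega^T\preceq\tfrac23I. \tag{S.3}$$
By the Schur product theorem,
$$F=\tfrac32\big(I-\tfrac32T\big)\circ\big(I-\tfrac32T\big)+\tfrac{45}8\,T\circ T\succeq0,$$
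so $F_+=F$ along the solution.

Put $d\xi_i=dr_i/r_i$ with $\xi_i(0)=0$. Then $d\langle\xi_i,\xi_j\rangle=T_{ij}\,dt$ and $r_i=\exp(\xi_i-\langle\xi_i\rangle/2)$. By (S.3), $r_i$ and $1/r_i$ remain bounded on bounded time intervals, and their suprema there have all moments. It follows that $Q$ stays bounded and that $K\succeq\frac32\Omega^T\Omega$ stays away from singularity. The solution is therefore global. Since $R\preceq\frac23D^2$, the stochastic integrals whose expectations are taken below are true martingales.

*Exact covariance.* Itô's formula gives $d(r_i^{-2})=r_i^{-2}(-2\,d\xi_i+3T_{ii}\,dt)$. Together with (S.2), this yields
$$dK=\{K+9\Omega^T(T\circ T)\Omega\}\,dt-3\Omega^T\operatorname{diag}(d\xi)\,\Omega.$$
Moreover, $(dK)K^{-1}(dK)=9\Omega^T(T\circ T)\Omega\,dt$. The terms containing $T\circ T$ cancel in Itô's formula for $K^{-1}$, leaving
$$dR=-R\,dt+3RD^{-1}\operatorname{diag}(d\xi)D^{-1}R. \tag{S.4}$$
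Thus $E_*R(t)=e^{-t}\Delta$, and
$$V_*\{r(t)\}=\int_0^tE_*R(s)\,ds=(1-e^{-t})\Delta.$$
The positive martingale $r(t)$ converges in $L^2$, and its limit satisfies (2).

*Normal approximation.* Normalize $\sigma(a)=1$, and put $\rho=\|\Delta a\|_\infty$ and $h=D^{-1}Ra$. Let $\Lambda=3T-I$ and $M=\Lambda\circ\Lambda$. By (S.3), $\|\Lambda\|\le1$. Hence $M$ is symmetric and entrywise nonnegative, with row sums at most one.

Using (S.4) and $d(1/r_i)=r_i^{-1}(-d\xi_i+T_{ii}\,dt)$, we obtain
$$dh_i=\Big\{-h_i+T_{ii}h_i-3\sum_jT_{ij}^2h_j\Big\}dt+\sum_j\Lambda_{ij}h_j\,d\xi_j.$$
The drift equals $-(\frac23+T_{ii})h_i-\frac13(Mh)_i$. By (S.3), $d\langle h_i\rangle\le\frac23\sum_jM_{ij}h_j^2\,dt$. The drift of $\|h\|_4^4$ is therefore at most
$$-\tfrac83\|h\|_4^4+\tfrac43\sum_{i,j}M_{ij}|h_i|^3|h_j|+4\sum_{i,j}M_{ij}h_i^2h_j^2\le\tfrac83\|h\|_4^4,$$
where each double sum is bounded by $\|h\|_4^4$ using Young's inequality. Since $\|h(0)\|_4^4\le\rho^2\|\Delta a\|^2\le\frac23\rho^2$, Gronwall's inequality gives
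$$E_*\|h(t)\|_4^4\le\tfrac23\rho^2e^{8t/3}.$$

By (S.4), $m_t=e^ta^TR(t)a$ is a nonnegative martingale with mean one, and $dm=3e^t\sum_ih_i^2\,d\xi_i$. Thus $d\langle m\rangle\le6e^{2t}\|h\|_4^4\,dt$ and $V_*(m_t)\le\rho^2e^{14t/3}$. Consequently,
$$E_*|m_t-1|\le\min(2,\rho e^{7t/3})\le2^{2/3}\rho^{1/3}e^{7t/9}.$$
Finally, let $f_t=\exp[\mathrm i\lambda a^T\{r(t)-\mathbf 1\}-\lambda^2e^{-t}/2]$. We have $|f_t|\le1$, and the drift of $f_t$ is $\frac12\lambda^2e^{-t}(1-m_t)f_t$. Therefore
$$|E_*f_\infty-f_0|\le\frac{\lambda^2}2\,2^{2/3}\rho^{1/3}\int_0^\infty e^{-2t/9}dt\le4\lambda^2\rho^{1/3}.\qquad∎$$

## S7. PROOF OF THEOREM 5

Write $\Delta^{1/2}=G+F$, where $G=\operatorname{diag}(\Delta_{ii}^{1/2})$. Let $\nu_i$ be the spectral measure of $\Delta$ at the $i$th coordinate vector. Then
$$\sum_jF_{ij}^2=\int(\sqrt x-\sqrt{\Delta_{ii}})^2d\nu_i\le\int|x-\Delta_{ii}|\,d\nu_i\le\Big(\sum_{j\ne i}\Delta_{ij}^2\Big)^{1/2}\le\eta. \tag{S.5}$$

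Take independent mean-zero variables $\varepsilon_i$ with values $-1/(4\gamma)$ and $4\gamma$. They have variance one. Put $Y=\Delta^{1/2}\varepsilon$ and $\mathcal E=\{\min_i(F\varepsilon)_i\ge-1/4\}$. On $\mathcal E$, all $Y_i\ge-1/2$. By (S.5) and Hoeffding's inequality,
$$p_n:=P_*(\mathcal E^c)\le n\exp\{-1/(200\gamma^2\eta)\},$$
which tends to zero faster than any power of $n$.

Let $\mu=E_*(Y1_{\mathcal E})=-E_*(Y1_{\mathcal E^c})$ and $Z=Y1_{\mathcal E}-\mu$. The missing covariance is
$$\Xi=\Delta-V_*(Z)=E_*(YY^T1_{\mathcal E^c})+\mu\mu^T.$$
With $C_\gamma$ denoting constants that depend only on $\gamma$, we have $E_*(a^TY)^4\le C_\gamma\sigma^4(a)$. The Cauchy–Schwarz inequality then gives $0\preceq\Xi\preceq C_\gamma p_n^{1/2}\Delta$. Since $\|\Delta\|\le n\gamma^2$, eventually $\|\mu\|^2\le\|\Xi\|\le1/24$, and so all $Z_i\ge-3/4$.

By Theorem 4, there is a vector $s$, independent of $\varepsilon$, that realizes $16\Xi$. Then
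$$r=\tfrac34\mathbf 1+Z+\tfrac14s$$
satisfies (2). Furthermore,
$$E_*\{a^T(r-\mathbf 1)-a^TY\}^2\le2a^T\Xi a=o\{\sigma^2(a)\}.$$
Lindeberg's theorem, applied to $a^TY=\sum_i(\Delta^{1/2}a)_i\varepsilon_i$, completes the proof. ∎

## S8. PROOF OF THEOREM 6

Stochastic orders now include the bootstrap randomness. Quantities that are undefined on events of vanishing probability may be assigned arbitrarily there. Put $G^*=\sum_A(r_i-1)s_i$. We first show that
$$\sqrt\tau\,G^*\to N(0,\Sigma_S)\ \text{conditionally, in probability},\qquad \hat I_w^*(\theta_0)=\mathcal I+o_p(1). \tag{S.6}$$

Fix $t\ne0$ and let $a_i=t^Ts_i$. Let $z_i$ be a fixed entry of $I(\theta_0;y_i)/(N\pi_i)$. By A2,
$$\sum_U\pi_i(a_i^4+z_i^2)=O_p(n^{-1}),\qquad\sum_U\pi_i(a_i^2+|z_i|)=O_p(1).$$
By Markov's inequality, the sample vectors satisfy $\|a\|_\infty=O_p(n^{-1/4})$, $\|a\|=O_p(1)$, $\|z\|=O_p(n^{-1/2})$ and $\|z\|_1=O_p(1)$. By A3, $\sigma^2(a)\to t^T\Sigma_St>0$. In view of the Cramér–Wold device and Chebyshev's inequality, it suffices to verify the normal approximation for $a$ and to show that $V_*(z^Tr)=o_p(1)$.

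*Setting (a).* Define $c_{ij}=(\pi_i\pi_j/\pi_{ij}-1)/\tau\in[0,1]$ for all population pairs. A fixed sample size implies $\sum_{j\ne i}(\pi_i\pi_j-\pi_{ij})=\pi_i(1-\pi_i)$. Since $\pi_j/\pi_{ij}\le(1+\tau)/\pi_i$,
$$\sum_{j\in U\setminus\{i\}}c_{ij}\pi_j\le\frac{1+\tau}{\tau}(1-\pi_i)\le2. \tag{S.7}$$
For $i,j\in A$, we have $g_i\le2+\sum_{k\in A\setminus\{i,j\}}c_{ik}$. Using (S.7) and the bounds on $\pi_{ijk}$ and $\pi_{ijkl}$,
$$E(g_i^2\,1_{\{i,j\in A\}}\mid U)\le\{8+2K(2+4)\}\pi_i\pi_j.$$
Now apply $(a_i-a_j)^4\le8(a_i^4+a_j^4)$, $(z_i-z_j)^2\le2(z_i^2+z_j^2)$ and (S.7) to obtain
$$E\{L(a)\mid U\}\le32(8+12K)\sum_U\pi_ia_i^4,\qquad E\{V_*(z^Tr)\mid U\}\le4\sum_U\pi_iz_i^2.$$
Both bounds are $O_p(n^{-1})$, and Theorem 2 applies.

*Setting (b).* Here $\|\Delta a\|_\infty=o_p(n^{1/4})\|a\|_\infty=o_p(1)$, so Theorem 4 applies. Also, $V_*(z^Tr)\le\frac23\|z\|^2=o_p(1)$.

*Setting (c).* By (S.5), $\|\Delta^{1/2}a\|_\infty\le\gamma\|a\|_\infty+\eta^{1/2}\|a\|=o_p(1)$. Theorem 5 applies along almost surely convergent subsequences. Also, $V_*(z^Tr)\le\gamma^2\|z\|^2+\eta\|z\|_1\|z\|=o_p(1)$. This establishes (S.6) in all three settings.

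Since $r\ge0$ and $E_*r=\mathbf 1$, Markov's inequality gives $N^{-1}\sum_Ar_iw_im(y_i)=O_p(1)$, and the same holds without $r_i$. By A1, both $\hat I_w$ and $\hat I_w^*$ converge to $\mathcal I$ uniformly on balls of radius $O(n^{-1/2})$ about $\theta_0$.

We use the convexity lemma of Hjort and Pollard (1993). If a random concave function equals $h^TG_n-\frac12h^T\mathcal Ih+o_p(1)$ uniformly on bounded sets, with $G_n=O_p(1)$, then its maximizer is $\mathcal I^{-1}G_n+o_p(1)$. Applied to $n\{l_w(\theta_0+h/\sqrt n)-l_w(\theta_0)\}$, it gives $\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}G+o_p(1)$, where $G=\sum_As_i$. It follows that $\sqrt n\,\hat S_w^*(\hat\theta)=G^*+o_p(1)$, and
$$n\{l_w^*(\hat\theta+h/\sqrt n)-l_w^*(\hat\theta)\}=h^TG^*-\tfrac12h^T\mathcal Ih+o_p(1)$$
uniformly on bounded sets. The left side is concave because $r\ge0$.

Define $\varphi(v)=v^T\mathcal I^{-1}v-v_1^T\mathcal I_{11}^{-1}v_1$. Maximizing over all $h$ and over $h_2=0$ gives $W^*=\varphi(G^*)+o_p(1)$. The restricted maximizer is $h^0+o_p(1)$, where $h^0=(\mathcal I_{11}^{-1}G_1^*,0)$. Hence
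$$X^*=(G^*-\mathcal Ih^0)^T\mathcal I^{-1}(G^*-\mathcal Ih^0)+o_p(1)=\varphi(G^*)+o_p(1).$$
Under $H_0$, the same calculation at $\theta_0$ shows that $W$ and $X$ both equal $\varphi(G)+o_p(1)$.

By A3 and (S.6), $\varphi(G)$ and, conditionally, $\tau\varphi(G^*)$ converge in distribution to $\varphi(Z)$, where $Z\sim N(0,\Sigma_S)$. Since $\varphi$ is a nonzero quadratic form and $\Sigma_S\succ0$, the limit has a continuous distribution function. Pólya's theorem gives the stated uniform convergence, so the bootstrap $p$-values are asymptotically uniform. ∎
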